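\documentclass[10pt]{article}
\usepackage[textheight=23cm,textwidth=15.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\bar\Omega}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PM}{\mathscr{P}(M)}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\rank}{\operatorname{rank}}

\title{Deterministic mean field games of controls with state constraints:\\
dimension and structure of the distribution of players}
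\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the distribution $m_t$ of the players in a first-order mean field game of controls confined to a smooth bounded domain of $\R^d$, when $m_0$ has a density. The costs are $C^2$ in state and velocity and uniformly convex in the velocity, and equilibria have bounded, continuous velocities. We show that $m_t$ is absolutely continuous with respect to the Hausdorff measure $\Hm^{d-k}$ up to time $k\tau$, where $\tau>0$ depends only on the domain, the horizon and bounds on the costs. If the minimizers satisfy a quadratic growth condition, as they do for convex data, then $m_t$ is the sum of a density, a density on a rectifiable hypersurface, and a part singular with respect to $\Hm^{d-1}$. We identify the players that make up each part. The third part is caused by a resonance between consecutive contacts with the boundary, and in any smooth domain of dimension $d\ge2$ it can be a Dirac mass. It is absent at all times for a generic monotone game in a convex domain whose running cost is continuous in time, and smooth and uniformly convex in state and velocity.
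\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games \cite{LL,HMC} model the equilibria of a continuum of identical agents. In the deterministic games considered here, each player chooses a trajectory $\gamma$ with a given initial point so as to minimize
\begin{equation}\label{eq:cost}
J(\gamma)=\int_0^T l(t,\gamma(t),\dot\gamma(t),\nu_t)\,dt+l_T(\gamma(T),\nu_T).
\end{equation}
In equilibrium, $\nu_t$ is the joint distribution of the positions and velocities of the players. Since the velocities are the controls, this is a \emph{mean field game of controls} \cite{GV,CL}. We write $m_t$ for the distribution of the positions.

In the absence of state constraints, a basic estimate of the first-order theory is
\begin{equation}\label{eq:classical}
\|m_t\|_{L^\infty}\le C\|m_0\|_{L^\infty};
\end{equation}
see \cite{Ca}. The players are driven by the gradient of the value function, which exists only almost everywhere, and \eqref{eq:classical} is what gives a meaning to the continuity equation for $m_t$.

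If the players must stay in the closure of a domain $\Omega$, then \eqref{eq:classical} fails, because different players can land on $\partial\Omega$ and merge. Cannarsa and Capuani \cite{CC} therefore defined equilibria as measures on paths, and, with Cardaliaguet, they proved the regularity of these paths and derived a system of partial differential equations in which $m_t$ may be singular \cite{CCC1,CCC2}. Graber and Mayorga \cite{GM}, whose setting is our starting point, constructed equilibria for games of controls under a smallness condition on the interaction. Other constrained models are treated in \cite{AMMT,BGP,SM} and, with noise, in \cite{GR}.

These results leave open what kind of measure $m_t$ is, and what should replace \eqref{eq:classical}. The question also matters in economic models, where the mass that accumulates on a borrowing constraint is a principal object of study \cite{AHLLM}. One might guess that $m_t$ consists of a density in $\Omega$ and a density on $\partial\Omega$. This guess is wrong in two ways. The singular mass can leave the boundary and stay singular, and its dimension can continue to drop. Our purpose is to determine how fast, and by what mechanism, this happens.

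\paragraph{AI use disclosure} This article, including its proofs, was written by an AI system.

\subsection*{Main results}

Let $\Omega\subset\R^d$ be a bounded domain of class $C^3$. We assume hypotheses (L-i), (L-ii) and (T) of Section \ref{ss:hyp}. In short, the costs are $C^2$ in $(x,v)$ and $l$ is uniformly convex in $v$, with bounds that are uniform in the measure. An equilibrium is always understood to consist of $C^1$ paths with bounded speed (Definition \ref{def:eq}), as those of \cite{GM} do. We suppose that $m_0$ has a density. The first result, Theorem \ref{thm:dim}, replaces \eqref{eq:classical}.

\begin{quote}\itshape
There are $\tau,C>0$, depending only on $\Omega$, $T$ and the bounds in the hypotheses, such that every equilibrium satisfies
\[
m_t(B(x,r))\le C\|m_0\|_{L^\infty}\,r^d\,(1+t/r)^{k},\qquad k=\lceil t/\tau\rceil .
\]
\end{quote}

Thus the guaranteed dimension drops by one in each interval of length $\tau$, no matter how many times the players touch the boundary. No smallness, monotonicity, or convexity in $x$ is assumed.

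For the second result, call a minimizer \emph{stable} if the cost grows quadratically away from it. All minimizers are stable if $\Omega$, $l_T$ and $(x,v)\mapsto l-\kappa|v|^2$ are convex for some $\kappa>0$. A \emph{flight} is an interval between consecutive contacts with the boundary. It is \emph{resonant} if a normal change of the momentum at landing produces, to first order, no normal displacement at take-off (Definition \ref{def:res}). For the price interaction $l=\frac12|v|^2+v\cdot P(t,\nu)$ this means that the normals at take-off and landing are orthogonal. Theorem \ref{thm:structure} says the following.

\begin{quote}\itshape
If almost every player follows a stable minimizer, then for every $t\in[0,T]$
\[
m_t=\varphi_t\,\Lm^d+\psi_t\,\Hm^{d-1}|_{\Sigma_t}+m_t^{\rm res},
\]
where $\Sigma_t$ is countably $(d-1)$-rectifiable and $m^{\rm res}_t$ is carried by an $\Hm^{d-1}$-null set. The three terms are the distributions of the players who by time $t$ have, respectively, not touched the boundary, touched it without completing a resonant flight, and completed a resonant flight.
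\end{quote}

Finally, Theorems \ref{thm:cascade} and \ref{thm:generic} show that resonance is possible but exceptional.

\begin{quote}\itshape
In every bounded $C^\infty$ domain of dimension $d\ge2$ there is a smooth, uniformly convex Lagrangian, independent of the measure, for which densities supported in a certain ball pass through the dimensions $d-1,d-2,\dots,0$ and become a Dirac mass at an interior point.

On the other hand, let $\Omega$ and $l_T$ be convex, let $l$ be uniformly convex in $(x,v)$, and let the costs be monotone and smooth in $(x,v)$, as in (G-i)--(G-iii) of Section \ref{ss:generic}. Fix $m_0$. Then, for a generic small perturbation of $l$ that is continuous in $t$ and smooth in $(x,v)$, the unique equilibrium has $m^{\rm res}_t=0$ for all $t\in[0,T]$.
\end{quote}

Section \ref{s:prelim} contains the hypotheses and the optimality conditions. In Section \ref{s:est} we compare two minimizers. We show that the position at time $t$ controls the tangential momentum in a Lipschitz way (Proposition \ref{prop:cross}). Consequently, that position and one more number, the distance to the boundary at a slightly earlier time $s$, control the position at time $s$ (Corollary \ref{cor:back}). In Section \ref{s:structure} we study the rank of the optimal flow and deduce the decomposition. Section \ref{s:res} is devoted to the example and to genericity.

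\subsection*{Contrast with previous works}

To our knowledge, no general lower bound on the dimension of $m_t$ and no rectifiability result were known for these games, even without interaction through the controls. Estimate \eqref{eq:classical} expresses that the optimal flow is Lipschitz backward in time. This is a form of Mather's crossing lemma \cite{Ma}, \cite[Chapter 8]{Vi}, whose exchange argument we borrow. Under a constraint the backward flow is multivalued, and the value function is semiconcave only with a fractional modulus \cite{CCC2}. We recover a Lipschitz estimate by exchanging the two paths at a time chosen according to their distances to the boundary.

The closest geometric precedent we know is the work of Alexander, Berg and Bishop \cite{ABB}, who describe how geodesics with a common tangent bifurcate, locally, in a manifold with boundary. See also \cite{CJ} for optimal transport around an obstacle. Corollary \ref{cor:back} is a quantitative statement in this spirit for general Lagrangians. It needs no information about the set of contact times, which may be a Cantor set.

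The main difficulty in \cite{GM} is that the bounds on the accelerations depend on the Lipschitz constant of $t\mapsto\nu_t$, which in turn depends on those bounds. The constants in Section \ref{s:est} involve neither accelerations nor a modulus of continuity of $\nu_t$, so this loop does not arise. We do not, however, prove the existence of equilibria outside the convex monotone case.

Several of our tools are adapted from elsewhere. Lemma \ref{lem:kkt} is a regularity result of a known type \cite{Ha,CCC1}. The linearization in Lemma \ref{lem:lin} is modeled on the sensitivity analysis of obstacle problems \cite{Mi}. Genericity with respect to potentials is in the spirit of Ma\~n\'e \cite{Mn}, and we pass from control problems to games by parametrizing equilibria by their frozen costs, as Kohlberg and Mertens \cite{KM} do for finite games.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and hypotheses}\label{ss:hyp}

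We fix $T>0$, a bounded $C^3$ domain $\Omega\subset\R^d$ and an open ball $X\supset\Ob$. Let $\rho\in C^3(\R^d)$ be positive in $\Omega$, negative outside $\Ob$, and equal to the signed distance to $\partial\Omega$ near $\partial\Omega$. Then $N:=D\rho$ is the inward unit normal on $\partial\Omega$. Let $M=\Ob\times\R^d$, and let $\PM$ be the space of probability measures on $M$ with finite first moment, with the $1$-Wasserstein distance. We assume the following.

\begin{enumerate}
\item[(L-i)] The function $l$ and its first and second derivatives in $(x,v)$ are continuous on $[0,T]\times\bar X\times\R^d\times\PM$, and $|l|+|D_xl|+|D_vl|\le n_1$ at $v=0$.
\item[(L-ii)] $\frac1cI\le D^2_{vv}l\le cI$, \ $|D^2_{xv}l|\le k_1(1+|v|)$ \ and \ $|D^2_{xx}l|\le k_1(1+|v|^2)$.
\item[(T)] The function $l_T$ and its first and second derivatives in $x$ are continuous and bounded on $\bar X\times\PM$.
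\end{enumerate}

Compared with \cite{GM}, we require second derivatives in $x$ but no Lipschitz continuity in $t$ or $\nu$. A constant is \emph{structural} if it depends only on $\Omega$, $X$, $T$ and the bounds above. Unless we say otherwise, $C$ and the constants in $O(\cdot)$ are structural.

We write $H^1=H^1(0,T;\R^d)$. A path in $H^1$ is \emph{admissible} if it takes values in $\Ob$. Given a flow $(\nu_t)$, a \emph{minimizer} is an admissible path that minimizes \eqref{eq:cost} among admissible paths with the same initial point. We denote by $\M$ the set of minimizers that start in the open set $\Omega$, and we put
\[
f(t,x,v)=l(t,x,v,\nu_t),\qquad g(x)=l_T(x,\nu_T).
\]
A \emph{contact time} of $\gamma$ is a time $t$ with $\gamma(t)\in\partial\Omega$.

\begin{defn}\label{def:eq}
An \emph{equilibrium} with initial distribution $m_0$ is a Borel probability measure $\eta$ with bounded support in $C^1([0,T];\Ob)$ such that $\gamma(0)$ has law $m_0$ and $\eta$-a.e.\ $\gamma$ is a minimizer for the flow $\nu_t:=$ law of $(\gamma(t),\dot\gamma(t))$. The law of $\gamma(t)$ is denoted by $m_t$.
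\end{defn}

The flow of an equilibrium is continuous in $t$. The equilibria that define the mild solutions of \cite[Section 4]{GM} are equilibria in this sense. If $m_0\ll\Lm^d$, then $\eta$ is concentrated on $\M$. The sets of paths and parameters used below belong to the $\sigma$-algebra generated by the analytic sets, and we will not comment further on their measurability.

\subsection{Regularity of constrained minimizers}

We need a version of the regularity theory of \cite{Ha,CCC1} whose bounds do not depend on the time regularity of $f$, so we include the proof.

\begin{lemma}\label{lem:kkt}
Let $t\mapsto\nu_t$ be measurable and $\gamma\in\M$. There is a unique nonnegative measure $\mu$ on $[0,T]$, carried by the contact times, such that
\begin{equation}\label{eq:kkt}
J'(\gamma)\zeta=\int_{[0,T]}N(\gamma)\cdot\zeta\,d\mu\qquad\text{for all }\zeta\in H^1\text{ with }\zeta(0)=0 .
\end{equation}
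The momentum $p=D_vf(t,\gamma,\dot\gamma)$ has bounded variation,
\begin{equation}\label{eq:EL}
dp=D_xf\,dt-N(\gamma)\,d\mu\ \text{ on }(0,T),\qquad p(T-)=-Dg(\gamma(T))+\mu(\{T\})N(\gamma(T)),
\end{equation}
and $\|\dot\gamma\|_\infty+\mu([0,T])\le C$.

If $t\mapsto\nu_t$ is continuous, then $\mu$ has no atoms in $[0,T)$, and $\dot\gamma$ has a modulus of continuity that depends only on structural constants and on the modulus of continuity of $D_vf$ on bounded sets.
\end{lemma}

\begin{proof}
The hypotheses give $f\ge\frac1{4c}|v|^2-C$, $|D_vf|\le C(1+|v|)$ and $|D_xf|\le C(1+|v|^2)$. Comparison with a constant path gives $\|\dot\gamma\|_{L^2}\le C$. Regard $\rho(\gamma)\ge0$ as a constraint in $C([0,T])$. It is qualified, because $\rho(\gamma)+N(\gamma)\cdot\zeta>0$ on $[0,T]$ for $\zeta(t)=tN(\gamma(t))$. The Kuhn--Tucker theorem \cite[Section 9.4]{Lu} gives \eqref{eq:kkt}, and \eqref{eq:EL} follows. For Lipschitz $\chi$ with $\chi(0)=0$ we have
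\begin{equation}\label{eq:mu}
\int\chi\,d\mu=J'(\gamma)\big(\chi N(\gamma)\big).
\end{equation}
This shows that $\mu$ is unique and, with $\chi=\min\{t/\delta,1\}$, that $\mu([\delta,T])\le C_\delta$.

Suppose that $m:=\mu([0,\delta))>0$, and let $t_1<\delta$ be the first contact time. Since $\gamma$ is $\frac12$-H\"older, \eqref{eq:EL} gives
\[
p(t)=mN(\gamma(t))+O(m\sqrt\delta+C_\delta),\qquad t<t_1 .
\]
Since $\rho(\gamma(0))>0=\rho(\gamma(t_1))$, we have $N(\gamma)\cdot\dot\gamma\le0$ on a subset of $(0,t_1)$ of positive measure. There,
\[
\tfrac1c|\dot\gamma|^2-n_1|\dot\gamma|\le p\cdot\dot\gamma\le C(m\sqrt\delta+C_\delta)|\dot\gamma| .
\]
Thus $|\dot\gamma|$, hence $|p|$, hence $m$, are at most $C(m\sqrt\delta+C_\delta)$. Fixing $\delta$ small we get $m\le C$. Then $p$ and $\dot\gamma$ are bounded, by \eqref{eq:EL}.

Now let $\nu_t$ be continuous. Then $\dot\gamma$ is a continuous function of $(t,\gamma,p)$, so it has one-sided limits. Let $s\le t<T$ be contact times and $\Delta=\dot\gamma(t+)-\dot\gamma(s-)$. The constraint gives $N(\gamma(s))\cdot\dot\gamma(s-)\le0\le N(\gamma(t))\cdot\dot\gamma(t+)$, so $N(\gamma(s))\cdot\Delta\ge-C(t-s)$. By \eqref{eq:EL},
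\[
A\Delta=-\mu([s,t])N(\gamma(s))+O(\varpi(t-s)),
\]
where $\frac1cI\le A\le cI$ and $\varpi(h)\ge h$ is a modulus determined by that of $D_vf$. Taking the scalar product with $A^{-1}N(\gamma(s))$ we find $\mu([s,t])\le C\varpi(t-s)$. Since $\mu$ is carried by the contact times, this holds for all $s\le t<T$, and \eqref{eq:EL} gives the last assertion.
\end{proof}

We record two consequences. First, by \eqref{eq:mu}, if minimizers converge in $H^1$ to an element of $\M$ while the first derivatives of the costs converge, then the multipliers converge weakly. Second, expanding first in $x$ and then in $v$, we get
\begin{equation}\label{eq:taylor}
\big|f(t,\gamma+\zeta,\dot\gamma+\dot\zeta)-f(t,\gamma,\dot\gamma)-D_xf\cdot\zeta-p\cdot\dot\zeta\big|\le C(|\zeta|^2+|\dot\zeta|^2)
\end{equation}
whenever $\gamma\in\M$ and $\gamma+\zeta$ is admissible.

\subsection{Stable minimizers and resonant flights}

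\begin{defn}
A minimizer $\gamma\in\M$ is \emph{$\kappa$-stable} if $J(\tilde\gamma)\ge J(\gamma)+\kappa\|\dot{\tilde\gamma}-\dot\gamma\|_{L^2}^2$ for every admissible $\tilde\gamma$ with $\tilde\gamma(0)=\gamma(0)$. It is \emph{stable} if this holds for some $\kappa>0$.
\end{defn}

If $\Omega$, $g$ and $(x,v)\mapsto f-\kappa|v|^2$ are convex, every element of $\M$ is $\kappa$-stable.

A \emph{Jacobi field} along $\gamma\in\M$ is a solution $(z,P)$ of the linearized Euler--Lagrange system
\begin{equation}\label{eq:jacobi}
P=D_vD_vf\,\dot z+D_xD_vf\,z,\qquad \dot P=D_vD_xf\,\dot z+D_xD_xf\,z,
\end{equation}
with coefficients evaluated at $(t,\gamma,\dot\gamma)$. We often name it by its first component. The Wronskian $\omega\big((z,P),(z',P')\big)=P\cdot z'-P'\cdot z$ of two Jacobi fields is constant in time. For a contact time $s$, let $Z_s$ be the Jacobi field with $z(s)=0$ and $P(s)=N(\gamma(s))$.

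\begin{defn}\label{def:res}
Let $a<b$ be contact times of $\gamma\in\M$. The interval $(a,b)$ is a \emph{flight} if it contains no contact time, and a \emph{weak flight} if $\mu((a,b))=0$. It is \emph{resonant} if
\[
N(\gamma(a))\cdot Z_b(a)=0,\qquad\text{equivalently,}\qquad\omega(Z_a,Z_b)=0 .
\]
\end{defn}

\begin{lemma}\label{lem:short}
There is a structural $\tau_0>0$ such that every resonant weak flight is longer than $\tau_0$.
\end{lemma}

\begin{proof}
The coefficients of \eqref{eq:jacobi} are bounded, so $\dot Z_b=(D^2_{vv}f)^{-1}N(\gamma(a))+O(b-a)$ on $[a,b]$. Hence $N(\gamma(a))\cdot\dot Z_b\ge\frac1c-C(b-a)$, which is positive if $b-a$ is small.
\end{proof}

\begin{remark}
If $l=\frac12|v|^2+v\cdot P(t,\nu)+x\cdot F(t,\nu)$, then $Z_b(s)=(s-b)N(\gamma(b))$. A flight is resonant exactly when $N(\gamma(a))\cdot N(\gamma(b))=0$.
\end{remark}

\section{Estimates for pairs of minimizers and a bound on the dimension}\label{s:est}

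\begin{center}\itshape
In Sections \ref{s:est} and \ref{s:structure} we fix a continuous flow $(\nu_t)$.
\end{center}

\subsection{The difference of two minimizers}

We work in a ball $B=B(\bar x,r_0)$, where $\bar x\in\Ob$ and $r_0$ is small and structural. If $B$ meets $\partial\Omega$, then $\rho$ is the signed distance on $B$. If it does not, we let $\rho$ stand, in the estimates of this section, for an affine function with unit gradient $N$ that is positive on $B$. This does not affect \eqref{eq:EL} while the path is in $B$, since $\mu$ vanishes there. In both cases $\Ob\cap B=\{\rho\ge0\}\cap B$, $|N|=1$, and $N$ oscillates by at most $\frac12$ on $B$. Moreover $\rho$ can be completed to a chart $\Xi=(\rho,\Xi')$ of $B$, with structural $C^2$ bounds on $\Xi$ and $\Xi^{-1}$.

We will choose structural constants $r_1$ and $\tau\le\min\{1,\tau_0\}$ that are small compared with $r_0$. A minimizer that is in $B(\bar x,r_1)$ at time $t$ then stays close to the center of $B$ for $|s-t|\le\tau$, and so do the competitors constructed below.

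Let $\gamma_1,\gamma_2\in\M$ have momenta $p_i$ and multipliers $\mu_i$. While both paths are in $B$, set
\[
z=\gamma_1-\gamma_2,\qquad \pi=p_1-p_2,\qquad y=\rho(\gamma_1)-\rho(\gamma_2)=n\cdot z,\qquad n=\int_0^1N(\gamma_2+\theta z)\,d\theta .
\]
Then $\frac12\le|n|\le1$, $|\dot n|\le C$ and $|n-N(\gamma_i)|\le C|z|$. Let $\pi^\perp$ be the component of $\pi$ orthogonal to $n$. We have $\pi=A\dot z+O(|z|)$, where
\[
A=\int_0^1D^2_{vv}f(s,\gamma_1,\dot\gamma_2+\theta\dot z)\,d\theta ,
\]
and we put $\alpha=n\cdot A^{-1}n\ge\frac1{4c}$ and $e=A^{-1}n/\alpha$.

The next lemma is the reason why we never need to count contacts.

\begin{lemma}\label{lem:scalar}
Let $y$ be Lipschitz and $u$ continuous on $[s_0,s_1]$, with $\dot y=\alpha u+h$ a.e., where $\alpha>0$ is bounded. Suppose that $u$ is nondecreasing on every interval where $y>0$, and nonincreasing on every interval where $y<0$. Then
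\[
\int_{s_0}^{s_1}\alpha|u|\le|y(s_0)|+|y(s_1)|+\int_{s_0}^{s_1}|h| .
\]
\end{lemma}

\begin{proof}
Almost everywhere on $\{y=0\}$ we have $\alpha|u|=|h|$. On a component of $\{y>0\}$ with endpoints $a<b$ there is $s\in[a,b]$ such that $u\le0$ on $(a,s)$ and $u\ge0$ on $(s,b)$. Therefore
\[
\int_a^b\alpha|u|\le y(a)-2y(s)+y(b)+\int_a^b|h|\le|y(a)|+|y(b)|+\int_a^b|h| .
\]
The same bound holds on the components of $\{y<0\}$. We add these inequalities, noting that $y$ vanishes at every endpoint other than $s_0$ and $s_1$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $\tau$ be small enough, and let $\gamma_1,\gamma_2\in\M$ stay in $B$ during an interval $I=[s_0,s_1]$ of length $\delta\le\tau$. Let $s_*\in I$, $Q_*=|\pi^\perp(s_*)|$ and $Z=\max_I|z|$. Then
\begin{align}
\max_I|\pi^\perp|&\le C(Q_*+Z),\label{eq:da}\\
Z&\le C\big(\min_I|z|+|y(s_0)|+|y(s_1)|+\delta Q_*\big).\label{eq:db}
\end{align}
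If $\bar e$ is a vector with $|e-\bar e|\le\epsilon\le1$ on $I$, then
\begin{equation}\label{eq:dc}
\operatorname{osc}_I(z-y\bar e)\le C\delta Q_*+C(\epsilon+\delta)Z .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the continuous function on $I$ with $du=d\mu_2-d\mu_1$ on $I\setminus\{T\}$, normalized so that $q:=\pi-un$ equals $\pi^\perp$ at $s_*$. Where $y>0$ the path $\gamma_1$ is in $\Omega$, so $du\ge0$. Likewise $du\le0$ where $y<0$. We have
\begin{equation}\label{eq:zy}
\dot z=\alpha ue+O(|q|+|z|),\qquad \dot y=\alpha u+O(|q|+|z|),
\end{equation}
and, by \eqref{eq:EL},
\[
dq=O(|z|+|\dot z|+|u|)\,ds+O(|z|)\,d(\mu_1+\mu_2).
\]
Let $U=\int_I|u|$ and $Q=\max_I|q|$. Lemma \ref{lem:scalar} and the last equation give
\[
U\le C\big(|y(s_0)|+|y(s_1)|+\delta(Q+Z)\big),\qquad Q\le Q_*+C(Z+U+\delta Q).
\]
Since $|y|\le Z$, for small $\tau$ we get $Q\le C(Q_*+Z)$ and $U\le C(Z+\delta Q_*)$. As $|\pi^\perp|\le|q|$, this proves \eqref{eq:da}. By \eqref{eq:zy}, $Z\le\min_I|z|+C(U+\delta(Q+Z))$. Inserting the first bound for $U$ and absorbing $C\delta Z$ gives \eqref{eq:db}. Finally, $\dot z-\dot y\bar e=\alpha u(e-\bar e)+O(Q+Z)$, and integration gives \eqref{eq:dc}.
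\end{proof}

\subsection{A crossing lemma under state constraints}

So far we have used only the optimality conditions. We now use minimality.

\begin{prop}\label{prop:cross}
Let $t\in(0,T]$ and $\gamma_1,\gamma_2\in\M$.
\begin{enumerate}[(i)]
\item If $\gamma_1(t),\gamma_2(t)\in B(\bar x,r_1)$, then $|\pi^\perp(t)|\le C|z(t)|/t$.
\item If $\gamma_1$ is $\kappa$-stable, then $\max_{[t,T]}|z|\le C\big(1+(\kappa t)^{-1/2}\big)|z(t)|$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (ii) is trivial if $|z(t)|\ge r_1$, so we may assume the hypothesis of (i) throughout. Let $r\in(0,2r_1]$ be any number with $r\ge|z(t)|$. Put $\sigma=\frac14\min\{\tau,t\}$, and let $\epsilon\in(0,1)$, to be fixed in Step 4. Until then the constants do not depend on $\epsilon$.

\emph{Step 1 (the time of the exchange).} Let $\chi(s)=(1-|s-t|/(\epsilon\sigma))^+$, and let $I_0$ be its support in $[0,T]$. If $y$ has a zero in $I_0$, call it $s_*$ and put $k=0$. Otherwise let $k$ be the minimum of $|y|/\chi$ on $I_0$, attained at $s_*$. In both cases
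\[
0\le k\le r,\qquad k\chi\le|y|\ \text{ on }I_0,\qquad |y(s_*)|=k\chi(s_*)\le r .
\]
If $k>0$, one of the paths has a strictly larger value of $\rho$ throughout $I_0$, and hence no contact there. Put $k_i=k$ for that path and $k_i=0$ for the other. If $k=0$, put $k_1=k_2=0$. Let $x_*$ be the position at time $s_*$ of a path with $k_i=0$, and set
\[
R=|z(s_*)|+r,\qquad S=\{x:\rho(x)=\rho(x_*),\ |x-x_*|\le R\},\qquad E=\frac{R^2}\sigma+\frac{r^2}{\epsilon\sigma}.
\]

\emph{Step 2 (steering both paths through a point of $S$).} Let $x\in S$ and $\chi_*(s)=(1-|s-s_*|/\sigma)^+$. Define $\tilde\gamma_i$ by
\[
\Xi(\tilde\gamma_i)=\Xi(\gamma_i)+\big(-k_i\chi,\ \chi_*\,[\Xi'(x)-\Xi'(\gamma_i(s_*))]\big)
\]
for $|s-t|\le2\sigma$, and $\tilde\gamma_i=\gamma_i$ elsewhere. By Step 1, $\tilde\gamma_i$ is admissible, starts at $\gamma_i(0)$, and passes through $x$ at time $s_*$. The difference $\zeta_i=\tilde\gamma_i-\gamma_i$ satisfies $|\zeta_i|\le CR$ and $\int|\dot\zeta_i|^2\le CE$. At each contact time of $\gamma_i$ the path $\tilde\gamma_i$ is on $\partial\Omega$ too, so $N(\gamma_i)\cdot\zeta_i=O(R^2)$ on $\spt\mu_i$.

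Write $J=J^-+J^+$, where $J^-$ is the running cost on $[0,s_*]$. By \eqref{eq:taylor} and \eqref{eq:EL},
\begin{equation}\label{eq:halves}
J^\mp(\tilde\gamma_i)=J^\mp(\gamma_i)\pm p_i(s_*)\cdot(x-\gamma_i(s_*))+O(E).
\end{equation}

\emph{Step 3 (the exchange).} Let $\gamma_{12}$ follow $\tilde\gamma_1$ up to $s_*$ and $\tilde\gamma_2$ afterwards, and define $\gamma_{21}$ symmetrically. By \eqref{eq:halves}, there is a number $\beta$, independent of $x$, such that
\[
J(\gamma_{12})-J(\gamma_1)=\pi(s_*)\cdot x+\beta+O(E),\qquad J(\gamma_{21})-J(\gamma_2)=-\pi(s_*)\cdot x-\beta+O(E).
\]
Both left-hand sides are nonnegative. Hence
\begin{equation}\label{eq:exch}
J(\gamma_{12})-J(\gamma_1)\le CE\quad\text{and}\quad|\pi(s_*)\cdot(x-x_*)|\le CE\qquad\text{for all }x\in S .
\end{equation}
For each unit vector $w\perp N(x_*)$, the set $S$ contains a point $x_*+\frac R2w+O(R^2)$. Since $|\pi|\le C$ and $|n(s_*)-N(x_*)|\le CR$, we conclude that
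\begin{equation}\label{eq:Qstar}
Q_*:=|\pi^\perp(s_*)|\le C\Big(\frac ER+R\Big)\le\frac C\sigma\Big(|z(s_*)|+\frac r\epsilon\Big).
\end{equation}

\emph{Step 4 (return to time $t$).} Apply Lemma \ref{lem:diff} on the interval with endpoints $t$ and $s_*$. Its length is at most $\epsilon\sigma$, and $|y|\le r$ at both ends. By \eqref{eq:db} and \eqref{eq:Qstar}, $Z\le C(r+\epsilon Z)$. We fix a small structural $\epsilon$ and obtain $Z\le Cr$. Then $R\le Cr$, $E\le Cr^2/t$ and $Q_*\le Cr/t$, and \eqref{eq:da} gives $|\pi^\perp(t)|\le Cr/t$.

If $\gamma_1$ is $\kappa$-stable, \eqref{eq:exch} gives $\|\gamma_{12}-\gamma_1\|_\infty\le C(\kappa t)^{-1/2}r$. On $[s_*,T]$ we have $|\gamma_{12}-\gamma_2|\le Cr$, and between $t$ and $s_*$ we have $|z|\le Cr$. Both assertions follow on letting $r\downarrow|z(t)|$.
\end{proof}

\begin{cor}\label{cor:back}
Let $0\le s<t\le T$ with $t-s\le\tau$, and let $\gamma_1,\gamma_2\in\M$ be in $B(\bar x,r_1)$ at time $t$. Then
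\[
\max_{[s,t]}|\gamma_1-\gamma_2|\le C\big(|\gamma_1(t)-\gamma_2(t)|+|\rho(\gamma_1(s))-\rho(\gamma_2(s))|\big).
\]
\end{cor}

\begin{proof}
Use \eqref{eq:db} on $[s,t]$ with $s_*=t$. By Proposition \ref{prop:cross}(i), $(t-s)Q_*\le C|z(t)|$.
\end{proof}

\subsection{The bound on the dimension}

\begin{thm}[Bound on the dimension]\label{thm:dim}
Assume (L-i), (L-ii) and (T). There are structural constants $\tau,C>0$ with the following property. Let $\eta$ be an equilibrium with $m_0\ll\Lm^d$, let $t\in(0,T]$, and let $k=\lceil t/\tau\rceil$.
\begin{enumerate}[(i)]
\item If $m_0\in L^\infty$, then $m_t(B(x,r))\le C\|m_0\|_{L^\infty}r^d(1+t/r)^k$ for all $x\in\R^d$ and $r>0$. In particular, $m_t\le Ct\|m_0\|_{L^\infty}\Hm^{d-1}$ if $t\le\tau$.
\item If $k\le d$, then $m_t\ll\Hm^{d-k}$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat balls with centers in $\Ob$ and radius $r\le r_1$. Let $0\le s<s'\le t$ with $s'-s\le\tau$, and consider the paths $\gamma\in\M$ for which $\gamma(s')$ lies in a given such ball. The numbers $\rho(\gamma(s))$ lie in an interval of length $C(r+t)$, which we divide into at most $C(1+t/r)$ intervals of length $r$. By Corollary \ref{cor:back}, the points $\gamma(s)$ that correspond to one of these intervals form a set of diameter at most $Cr$. So all the points $\gamma(s)$ can be covered by $C(1+t/r)$ balls of radius $r$ centered in $\Ob$.

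We apply this $k$ times, with steps of length $t/k$. The initial points of the paths of $\M$ that are in $B(x,r)$ at time $t$ are covered by $C^k(1+t/r)^k$ balls of radius $r$. Since $k\le\lceil T/\tau\rceil$, this proves the bound on balls. The comparison with Hausdorff measure follows by covering. For (ii), apply the same argument to the restriction of $\eta$ to the paths that start where the density of $m_0$ is at most $j$, and let $j\to\infty$.
\end{proof}

\section{Structure of the distribution of players}\label{s:structure}

\subsection{Rectifiability}

\begin{prop}\label{prop:rect}
Let $t\in(0,T]$. The stable minimizers that have a contact time in $[0,t]$ can be divided into countably many families $\mathcal F$ with the following property. There are a time $s_1\le t$, a linear map $\Pi$ of rank $d-1$ and a constant $C_{\mathcal F}$ such that each member of $\mathcal F$ has its first contact time in $[s_1-\tau,s_1]$, and
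\begin{equation}\label{eq:graph}
\max_{[s_1,T]}|\gamma_1-\gamma_2|\le C_{\mathcal F}\,|\Pi\gamma_1(s_1)-\Pi\gamma_2(s_1)|,\qquad\gamma_1,\gamma_2\in\mathcal F .
\end{equation}
In particular, their positions at time $t$ lie in a countable union $\Sigma_t$ of Lipschitz images of $\R^{d-1}$.
\end{prop}

\begin{proof}
Fix $j\in\mathbb N$, and consider the $\frac1j$-stable minimizers whose first contact time is in $[\frac1j,t]$. Let $L$ bound both constants of Proposition \ref{prop:cross} for $\kappa=\frac1j$ and times at least $\frac1j$. Let $\epsilon\in(0,\tau)$ be small. By Lemma \ref{lem:kkt}, $\M$ is relatively compact in $C^1$. So we can divide these minimizers into finitely many families, in each of which:
\begin{itemize}
\item the first contact times lie in an interval $I=[s_0,s_1]\subset[\frac1j,t]$ of length at most $\epsilon$;
\item during $I$ all the paths stay in one ball $B(\bar x,r_1)$ with $\bar x\in\partial\Omega$;
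\item for every pair of paths, $|n-\bar n|+|e-\bar e|\le\epsilon$ on $I$, where $\bar n,\bar e$ are fixed and $\bar n\cdot\bar e=1$.
\end{itemize}
Let $\Pi w=w-(\bar n\cdot w)\bar e$. For two paths in the same family, $y\le0$ at the first contact of $\gamma_1$ and $y\ge0$ at that of $\gamma_2$. Hence $y(s')=0$ for some $s'\in I$. Put $r=|z(s')|$. By Proposition \ref{prop:cross}, $|\pi^\perp(s')|\le Lr$, and $|z|\le Lr$ on $[s',T]$. Now \eqref{eq:dc} on $[s',s_1]$ gives
\[
|\Pi z(s_1)-z(s')|\le|z(s_1)-y(s_1)\bar e-z(s')|+C\epsilon|z(s_1)|\le C\epsilon Lr .
\]
If $C\epsilon L\le\frac12$, then $r\le2|\Pi z(s_1)|$, and \eqref{eq:graph} holds with $C_{\mathcal F}=2L$.
\end{proof}

\subsection{The rank of the optimal flow}

For $x\in\Omega$ choose a minimizer $\Phi(x)$ that starts at $x$, and write $\Phi_t(x)=\Phi(x)(t)$. Let $\mathcal S$ be the set of $x\in\Omega$ from which a stable minimizer starts. For $x\in\mathcal S$ the minimizer is unique.

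\begin{lemma}\label{lem:stepanov}
The map $\Phi:\Omega\to H^1$ is differentiable at a.e.\ point of $\mathcal S$, and $\mathcal S$ is a countable union of sets on which $\Phi$ is Lipschitz.
\end{lemma}

\begin{proof}
Let $\gamma=\Phi(x)$ be $\kappa$-stable and $\gamma'=\Phi(x+h)$, with $h$ small. Here the constants may depend on $x$. Both paths stay away from $\partial\Omega$ on an interval $[0,\delta]$ independent of $h$. With $\chi=(1-s/\delta)^+$, the paths $\gamma'-\chi h$ and $\gamma+\chi h$ are admissible. By stability, the minimality of $\gamma'$, and \eqref{eq:taylor},
\begin{align*}
\kappa\|\dot\gamma'-\dot\chi h-\dot\gamma\|_{L^2}^2&\le J(\gamma'-\chi h)-J(\gamma')+J(\gamma+\chi h)-J(\gamma)\\
&\le\big(J'(\gamma)-J'(\gamma')\big)(\chi h)+C|h|^2\le C|h|\,\|\gamma'-\gamma\|_{H^1}+C|h|^2 .
\end{align*}
Hence $\limsup_{h\to0}\|\Phi(x+h)-\Phi(x)\|_{H^1}/|h|<\infty$ on $\mathcal S$. The conclusions are then Stepanov's theorem \cite[3.1.8--3.1.9]{Fe}. Its proof applies to maps into a Hilbert space, since Lipschitz extension and Rademacher's theorem do.
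\end{proof}

For $\gamma\in\M$, let $\T$ be the space of $\zeta\in H^1$ with $N(\gamma)\cdot\zeta=0$ at all contact times, let $\T_0=\{\zeta\in\T:\zeta(0)=0\}$, and put
\[
\Q(z,\zeta)=J''(\gamma)(z,\zeta)-\int D^2\rho(\gamma)z\cdot\zeta\,d\mu .
\]

\begin{lemma}\label{lem:lin}
Let $\gamma\in\M$ be $\kappa$-stable.
\begin{enumerate}[(i)]
\item $\Q(\zeta,\zeta)\ge2\kappa\|\dot\zeta\|^2_{L^2}$ for all $\zeta\in\T_0$.
\item Let $W(t,x)$ be smooth and, for small $h\in\R$, let $\gamma_h$ be a minimizer for the costs $(f+hW,g)$. If $(\gamma_h-\gamma)/h\to z$ in $H^1$ as $h\to0$, then $z\in\T$ and
\[
\Q(z,\zeta)=-\int_0^TD_xW(t,\gamma)\cdot\zeta\,dt\qquad\text{for all }\zeta\in\T_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in\T_0$, and let $w_\epsilon$ be the truncation of $N(\gamma)\cdot\zeta$ at the levels $\pm\epsilon$. Then $w_\epsilon\to0$ in $H^1$. Replacing $\zeta$ by $\zeta-w_\epsilon N(\gamma)$, we may assume in both parts that $N(\gamma)\cdot\zeta=0$ in a neighborhood of the set of contact times.

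(i) Let $\chi$ be smooth, zero at $0$ and equal to $1$ near the contact times. For $\epsilon>0$ put $\psi=\chi\,(\epsilon-\frac12D^2\rho(\gamma)\zeta\cdot\zeta)N(\gamma)$. Near the contact times, $\rho(\gamma+h\zeta+h^2\psi)=\rho(\gamma)+\epsilon h^2+o(h^2)$, so $\gamma+h\zeta+h^2\psi$ is admissible for small $h$. By \eqref{eq:kkt}, \eqref{eq:taylor} and dominated convergence, its cost is
\[
J(\gamma)+h^2\big(\tfrac12\Q(\zeta,\zeta)+\epsilon\mu([0,T])\big)+o(h^2).
\]
We use stability and let $h\to0$, then $\epsilon\to0$.

(ii) At a contact time $s$, the function $h\mapsto\rho(\gamma_h(s))$ has a minimum at $0$. Hence $z\in\T$. For small $h$ we have $N(\gamma)\cdot\zeta=0$ on the support of the multiplier $\mu_h$ of $\gamma_h$. Subtracting the identities \eqref{eq:kkt} for $\gamma_h$ and $\gamma$, we get
\[
\frac{J'(\gamma_h)\zeta-J'(\gamma)\zeta}h+\int_0^TD_xW(t,\gamma_h)\cdot\zeta\,dt=\int\frac{N(\gamma_h)-N(\gamma)}h\cdot\zeta\,d\mu_h .
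\]
The velocities are uniformly bounded and $\mu_h\to\mu$ weakly, so we can pass to the limit.
\end{proof}

\begin{prop}\label{prop:rank}
Let $\Phi$ be differentiable at $x\in\mathcal S$, let $\gamma=\Phi(x)$, and let $j$ be the number of resonant flights $(a,b)$ of $\gamma$ with $b\le t$. If $\gamma$ has no contact time in $[0,t]$, then $\rank D\Phi_t(x)=d$. Otherwise
\[
d-1-j\le\rank D\Phi_t(x)\le d-1-\min\{j,1\}.
\]
\end{prop}

\begin{proof}
For $\xi\in\R^d$ let $z=D\Phi(x)\xi$. By Lemma \ref{lem:lin}, $z\in\T$, $z(0)=\xi$, and $\Q(z,\cdot)=0$ on $\T_0$. In particular $z$ is a Jacobi field, with momentum $P$, on every interval without contact times. If $z(s)=0$, then $z\mathbf 1_{[s,T]}\in\T_0$, and Lemma \ref{lem:lin}(i) gives $z=0$ on $[s,T]$. So the kernel of $D\Phi_s(x)$ increases with $s$.

\emph{The lower bound.} Suppose that $\xi\ne0$ and $z(t)=0$, and let $b\in(0,t]$ be the first zero of $z$. Suppose there were a contact time $s\in[b-\tau,b)$. Apply Corollary \ref{cor:back} on $[s,b]$ to $\gamma$ and $\Phi(x+h\xi)$, divide by $|h|$ and let $h\to0$. This gives
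\[
\max_{[s,b]}|z|\le C\big(|z(b)|+|N(\gamma(s))\cdot z(s)|\big)=0,
\]
contrary to the choice of $b$. Hence there is an interval $(a,b)$ without contact times, where $a$ is $0$ or a contact time. On it $z$ is a nonzero Jacobi field with $z(b)=0$, so $P(b-)\ne0$.

For $\zeta\in\T_0$ supported in $(a,T]$, integration by parts gives $0=\Q(z,\zeta)=P(b-)\cdot\zeta(b)$. If $b$ were not a contact time, $\zeta(b)$ would be arbitrary, which is impossible. So $b$ is a contact time, $\zeta(b)$ is an arbitrary tangent vector, and $P(b-)$ is parallel to $N(\gamma(b))$.Thus $z$ is a nonzero multiple of $Z_b$ on $[a,b]$. If $a>0$, then $N(\gamma(a))\cdot z(a)=0$, so the flight $(a,b)$ is resonant. We have shown that $b$ is the first contact time $b_0$ or one of the ends $b_1,\dots,b_j$ of the resonant flights. In particular the kernel of $D\Phi_t(x)$ is trivial if there is no contact in $[0,t]$. Otherwise the linear map $\xi\mapsto\big(N(\gamma(b_i))\cdot P(b_i-)\big)_{i=0}^j$ is injective on the kernel, whose dimension is therefore at most $j+1$.

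\emph{The upper bound.} At a contact time $a$, the range of $D\Phi_a(x)$ is contained in $N(\gamma(a))^\perp$. So the rank is at most $d-1$ from the first contact on.

Let $(a,b)$ be the first resonant flight. By the lower bound, the range of $D\Phi_a(x)$ is all of $N(\gamma(a))^\perp$, so we can choose $\xi$ with $z(a)=Z_b(a)$. Let $\zeta$ equal $0$ on $[0,a]$, $z-Z_b$ on $[a,b]$, and $z$ on $[b,T]$. Then $\zeta\in\T_0$. Integrating by parts on $[a,b]$ the terms that contain $Z_b$, we find
\[
\Q(\zeta,\zeta)=\Q(z,\zeta)-N(\gamma(b))\cdot\zeta(b)=0 .
\]
Hence $\zeta=0$. So $z(b)=0$, while $z(a)\ne0$ because $z=Z_b\not\equiv0$ on $[a,b]$. The kernel thus grows strictly between $a$ and $b$.
\end{proof}

\subsection{The decomposition}

We will use two consequences of the area formula \cite[3.2.3]{Fe}.
\begin{enumerate}
\item[(A1)] If a Lipschitz map on $E\subset\R^d$ has rank at least $k$ a.e., then the image of $\Lm^d|_E$ is absolutely continuous with respect to $\Hm^k$. (Complete $k$ of its components by $d-k$ coordinates to a map with nonzero Jacobian.)
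\item[(A2)] A Lipschitz map on $\R^{d-1}$ sends the set where its rank is less than $d-1$ to an $\Hm^{d-1}$-null set.
\end{enumerate}

Given an equilibrium $\eta$ and a time $t$, let $m_t^{\rm free}$ be the image under $\gamma\mapsto\gamma(t)$ of the restriction of $\eta$ to the paths without contact in $[0,t]$. Define $m_t^{(j)}$ in the same way from the paths that have a contact in $[0,t]$ and exactly $j\ge0$ resonant flights ending in $[0,t]$. Let $m_t^{\rm res}=\sum_{j\ge1}m_t^{(j)}$.

\begin{thm}[Structure of the distribution]\label{thm:structure}
Assume (L-i), (L-ii) and (T). Let $\eta$ be an equilibrium with $m_0\ll\Lm^d$ that is concentrated on stable minimizers. Then, for every $t\in[0,T]$, we have $m_t=m_t^{\rm free}+m_t^{(0)}+m_t^{\rm res}$, and:
\begin{enumerate}[(i)]
\item $m_t^{\rm free}=\varphi_t\Lm^d$ for some density $\varphi_t$;
\item $m_t-m_t^{\rm free}$ is carried by a countably $(d-1)$-rectifiable set $\Sigma_t$, and $m_t^{(0)}=\psi_t\Hm^{d-1}|_{\Sigma_t}$ for some density $\psi_t$;
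\item $m_t^{\rm res}$ is carried by an $\Hm^{d-1}$-null set, and $m_t^{\rm res}=0$ if $t\le\tau$;
\item $m_t^{(j)}\ll\Hm^{d-1-j}$ for $0\le j\le d-1$.
\end{enumerate}
In particular, the mass of the singular part of $m_t$ is nondecreasing in $t$.
\end{thm}

\begin{proof}
We have $m_0(\mathcal S)=1$ and $\eta=\Phi_\#m_0$. Lemma \ref{lem:stepanov}, Proposition \ref{prop:rank} and (A1) give (i) and (iv). Part (ii) follows from (iv), Proposition \ref{prop:rect} and the Radon--Nikodym theorem. The second assertion of (iii) is Lemma \ref{lem:short}.

For the first assertion of (iii), fix a family $\mathcal F$ of Proposition \ref{prop:rect}. Let $E$ be its set of initial points, and let $\Theta=\Pi\Phi_{s_1}$, regarded as a map into $\R^{d-1}$. By \eqref{eq:graph}, $\Phi_t=\Psi\circ\Theta$ on $E$ for a Lipschitz map $\Psi:\R^{d-1}\to\R^d$.

No path of $\mathcal F$ completes a resonant flight by time $s_1$, so $\rank D\Phi_{s_1}=d-1$ a.e.\ on $E$. At density points of $E$, \eqref{eq:graph} gives $\ker D\Theta\subset\ker D\Phi_{s_1}$. Hence $D\Theta$ is onto a.e.\ on $E$. By (A1) and Rademacher's theorem, $\Psi$ is differentiable at $\Theta(x)$ for a.e.\ $x\in E$, and $D\Phi_t(x)=D\Psi(\Theta(x))D\Theta(x)$. If $\Phi(x)$ has completed a resonant flight by time $t$, Proposition \ref{prop:rank} gives $\rank D\Psi(\Theta(x))\le d-2$. We conclude by (A2).
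\end{proof}

\begin{remark}
Stability cannot be omitted. Let $\Omega=(0,2)$, $T=5$, $l=\frac12v^2+x$ and $S(x)=\frac{2\sqrt2}3x^{3/2}$. The least action from $x$ to $x'$ is $S(x)+S(x')$: the optimal path descends to $0$ along a parabola, waits, and leaves along a parabola. Take a smooth $l_T\ge-S$ with equality exactly on $[\frac12,1]$. Then all the players touch the boundary, and every probability measure on $[\frac12,1]$, in particular every density, is the final distribution of an equilibrium. This example also shows that the flow, whose uniqueness is not asserted in \cite{GM}, can indeed fail to be unique when $m_0$ is smooth.
\end{remark}

\section{Occurrence and generic absence of resonance}\label{s:res}

\subsection{Collapse of a density to a point}

The collapse in the next theorem needs neither corners nor attraction between the players. The Lagrangian presents a different coordinate to the boundary at each visit.

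\begin{thm}[Collapse]\label{thm:cascade}
Let $d\ge2$, let $\Omega$ be a bounded $C^\infty$ domain, and let $T=d+1$ and $l_T=0$. There are a smooth function $l(t,x,v)$ with $\frac1cI\le D^2_{(x,v)}l\le cI$ and a ball $B_0\subset\Omega$ with the following property. For every $m_0\ll\Lm^d$ supported in $B_0$ there is a unique equilibrium and, for $k=1,\dots,d$, the measure $m_{k+1/2}$ is carried by a smooth $(d-k)$-dimensional submanifold of $\Omega$ and is absolutely continuous with respect to $\Hm^{d-k}$. In particular, $m_{d+1/2}$ is a Dirac mass.
\end{thm}

\begin{proof}
\emph{Step 1 (the Lagrangian).} Take $\rho$ smooth, and let $\Xi$ be a smooth chart centered at a boundary point, with first component $\rho$. For $i=1,\dots,d$ let $I_i=[i-\frac16,i+\frac16]$ and $I_i'=[i-\frac13,i+\frac13]$. Choose smooth functions of time as follows:
\begin{itemize}
\item a small $h\ge0$ that vanishes exactly on $\bigcup I_i$;
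\item a $\lambda\ge0$, supported in $\bigcup I_i$, with $\int_{I_i}\lambda>0$ for each $i$;
\item a rotation $O(t)$ with $O(t)e_1=e_i$ on $I_i'$.
\end{itemize}
Put
\[
\bar\gamma(t)=\Xi^{-1}(h(t)e_1),\qquad Y(t,x)=O(t)\big(\Xi(x)-h(t)e_1\big),\qquad L=\tfrac12|\partial_tY+D_xY\,v|^2+\tfrac12|Y|^2 .
\]
For each $t$, the function $L$ has a nondegenerate minimum, of value $0$, at $(\bar\gamma(t),\dot{\bar\gamma}(t))$. Let $L_2$ be its second-order Taylor polynomial there. Let $\chi$ be a smooth cutoff equal to $1$ near the origin of $\R^{2d}$, and set
\[
l=L_2+\chi\big((x-\bar\gamma,v-\dot{\bar\gamma})/\delta\big)(L-L_2)+\lambda(t)\rho(x).
\]
The Hessian of the middle term tends to zero uniformly with $\delta$. So $l$ has the required convexity if $\delta$ and $\lambda$ are small. Moreover $l$ vanishes along $\bar\gamma$, and $l\ge c'(|x-\bar\gamma|^2+|v-\dot{\bar\gamma}|^2)$ for $x\in\Ob$, with $c'>0$.

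\emph{Step 2 (decoupling).} The minimal cost tends to $0$ as the initial point tends to $\bar\gamma(0)\in\Omega$. So the minimizers tend to $\bar\gamma$ in $H^1$ and, by Lemma \ref{lem:kkt}, in $C^1$. Let $B_0$ be a small ball centered at $\bar\gamma(0)$, let $\gamma$ be a minimizer that starts in $B_0$, and write $Y(t)=Y(t,\gamma(t))$.

Near $\gamma$ we have $l=L+\lambda\rho$. The constraint is inactive outside $\bigcup I_i'$, and $\rho=Y_i+h$ on $I_i'$. By convexity, it follows that each $Y_i$ minimizes
\[
\int_0^T\big(\tfrac12\dot Y_i^2+\tfrac12Y_i^2+\lambda\mathbf 1_{I_i}Y_i\big)\,dt\qquad\text{subject to }Y_i\ge-h\text{ on }I_i'
\]
among Lipschitz functions with the same initial value. This problem is strictly convex, so the minimizers and the equilibrium are unique.

\emph{Step 3 (the scalar problems).} If $Y_i$ were positive on $I_i$, then $\ddot Y_i=Y_i+\lambda$ there, and $\int_{I_i}\lambda\le C\|Y_i\|_{C^1}$. This is false if $B_0$ is small. So $Y_i$ has a zero in $I_i$. The integrand is nonnegative under the constraint, so $Y_i$ vanishes from then on. Hence $Y_1=\dots=Y_k=0$ at time $t=k+\frac12$.

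Let $i>k$, and let $D=Y_i-Y_i'$ be the difference of two solutions. The constraint is absent before time $t+\frac16$. Let $\chi_0(s)=(1-6(s-t))^+$. On $[t,T]$, the function $Y_i'+D(t)\chi_0$ competes with $Y_i$, and $Y_i-D(t)\chi_0$ competes with $Y_i'$. Adding the two variational inequalities gives $\langle D,D-D(t)\chi_0\rangle_{H^1(t,T)}\le0$, so $\|D\|_{H^1(t,T)}\le C|D(t)|$. Since $\ddot D=D$ on $[0,t+\frac16]$, we get $|D(0)|\le C|D(t)|$. Thus $(Y_i(0))_{i>k}$ is a Lipschitz function of $(Y_i(t))_{i>k}$, and the latter vector has an absolutely continuous law in $\R^{d-k}$.
\end{proof}

\subsection{Convex monotone games}\label{ss:generic}

In the rest of the paper we assume, in addition to (L-i), (L-ii) and (T):
\begin{enumerate}
\item[(G-i)] $\Omega$ is convex, $\frac1cI\le D^2_{(x,v)}l\le cI$, and $l_T$ is convex in $x$ and depends only on the first marginal of the measure.
\item[(G-ii)] $l$ and $l_T$ have derivatives of all orders in $(x,v)$, continuous in all the variables.
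\item[(G-iii)] $l$ and $l_T$ are monotone in the sense of \cite{LL,GM}: for all $t$ and all $\nu,\nu'$ with finite second moments, $\int\big(l(t,\cdot,\nu)-l(t,\cdot,\nu')\big)\,d(\nu-\nu')\ge0$, and likewise for $l_T$.
\end{enumerate}
We fix $m_0\ll\Lm^d$. Let $C_b^\infty(\R^{2d})$ be the Fr\'echet space of functions with bounded derivatives of all orders. Our space of perturbations is
\[
\mathcal U=\big\{W\in C([0,T];C_b^\infty(\R^{2d})):\ \max_t\|W(t)\|_{C^2}<\tfrac1{2c}\big\},
\]
where Hessians are measured in the operator norm. It is an open subset of a Fr\'echet space. The costs $(l+W,l_T)$ satisfy our hypotheses uniformly in $W\in\mathcal U$. By convexity, \eqref{eq:kkt} is now sufficient for an admissible path to be the minimizer.

\begin{lemma}\label{lem:wp}
For $W\in\mathcal U$, the game with costs $(l+W,l_T)$ has a unique equilibrium. It has the form $\Phi^W_\#m_0$, and $W\mapsto\Phi^W$ is continuous from $\mathcal U$ to $L^2(m_0;H^1)$.
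\end{lemma}

\begin{proof}
Write $l$ for $l+W$ and $D$ for $D_{(x,v)}$. Let $Y,Y'$ be square integrable $M$-valued random variables with laws $\nu,\nu'$. Adding the convexity inequalities for $l(\cdot,\nu)$ at $Y$ and for $l(\cdot,\nu')$ at $Y'$, and using (G-iii), we get
\begin{equation}\label{eq:mono}
\mathbb E\big[(Dl(t,Y,\nu)-Dl(t,Y',\nu'))\cdot(Y-Y')\big]\ge\tfrac1{2c}\mathbb E|Y-Y'|^2 .
\end{equation}
The corresponding expression for $l_T$ is nonnegative.

Let $\mathcal C\subset L^2(m_0;H^1)$ be the closed convex set of maps $\Phi$ such that $\Phi(x)$ is admissible and starts at $x$. For $\Phi\in\mathcal C$, let $J_\Phi$ be the cost associated with the flow of $\Phi_\#m_0$. The operator
\[
\langle\mathcal A\Phi,\zeta\rangle=\int J_\Phi'(\Phi(x))\zeta(x)\,dm_0(x)
\]
is continuous and, by \eqref{eq:mono}, strongly monotone. So there is exactly one $\Phi\in\mathcal C$ with $\langle\mathcal A\Phi,\Phi'-\Phi\rangle\ge0$ for all $\Phi'\in\mathcal C$ \cite[Chapter III]{KS}, and it depends continuously on $W$. By convexity, this inequality says that $\Phi(x)$ is the minimizer of $J_\Phi$ for $m_0$-a.e.\ $x$. Since minimizers are unique, every equilibrium arises in this way. By Lemma \ref{lem:kkt}, it remains to show that the flow $\nu_t$ has a continuous version.

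By the first part of that lemma, the velocities are bounded and $t\mapsto p(t)\in L^2(m_0)$ has one-sided limits. Apply \eqref{eq:mono} to $(\gamma(t),\dot\gamma(t))$ and $(\gamma(t),\dot\gamma(s))$. For $s,t$ outside a null set this gives
\[
\|\dot\gamma(t)-\dot\gamma(s)\|_{L^2(m_0)}\le C\|p(t)-p(s)\|_{L^2(m_0)}+\varpi(|t-s|),
\]
where $\varpi$ is a modulus determined by $D_vl$. Hence $\nu_t$ has essential one-sided limits. So does each velocity, being a continuous function of $(t,\gamma,p,\nu_t)$. At any $t\in(0,T)$, \eqref{eq:EL} and the constraint give
\[
(p(t+)-p(t-))\cdot(\dot\gamma(t+)-\dot\gamma(t-))=-\mu(\{t\})\,N(\gamma(t))\cdot(\dot\gamma(t+)-\dot\gamma(t-))\le0 .
\]
By \eqref{eq:mono}, $\dot\gamma(t+)=\dot\gamma(t-)$ for $m_0$-a.e.\ $x$. Thus $\nu_{t+}=\nu_{t-}$.
\end{proof}

\subsection{Generic absence of resonance}

We first remove the resonances of a single control problem.

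\begin{prop}\label{prop:frozen}
Let $W\in\mathcal U$, let $(\nu_t)$ be continuous, and let $f=l(\cdot,\nu_t)+W$ and $g=l_T(\cdot,\nu_T)$. There are smooth potentials $V_n(t,x)$, tending to $0$ in $C^\infty([0,T]\times\bar X)$, such that for each $n$ and a.e.\ $x\in\Omega$ the minimizer for $(f+V_n,g)$ starting at $x$ has no resonant weak flight.
\end{prop}

\begin{proof}
Choose a countable subset of $C_c^\infty(0,T)$ that contains a uniformly dense subset of $C_c(s_0,s_1)$ for all rationals $s_0<s_1$ in $(0,T)$. Let $(W_j)$ enumerate the products of these functions with the monomials in $x$ of degree at most two. Let $\theta=(\theta_j)$ have independent coordinates, uniformly distributed in $(-\epsilon_j,\epsilon_j)$, and let $V_\theta=\sum\theta_jW_j$. By the choice of the $\epsilon_j>0$ we can make all the $V_\theta$ lie in a given neighborhood of $0$ in $C^\infty$, and $f+V_\theta$ uniformly convex.

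Fix $x\in\Omega$, and let $\gamma_\theta$ be the minimizer for $(f+V_\theta,g)$ that starts at $x$. By Fubini's theorem it suffices to show that, almost surely, $\gamma_\theta$ has no resonant weak flight.

\emph{Step 1 (almost surely, every contact time is in $\spt\mu$).} By uniform convexity, $\gamma_\theta\in H^1$ is Lipschitz in each coordinate of $\theta$. So almost surely all the derivatives $z_j=\partial_{\theta_j}\gamma_\theta$ exist. Fix such a $\theta$, and let $\gamma,\mu,J,\Q$ refer to it. By Lemma \ref{lem:lin}, $z_j\in\T_0$ and
\begin{equation}\label{eq:zj}
\Q(z_j,\zeta)=-\int_0^TD_xW_j(t,\gamma)\cdot\zeta\,dt
\end{equation}
for all $\zeta\in\T_0$.

Suppose that a contact time $s$ is not in $\spt\mu$. Let $\bar\zeta=\chi N(\gamma)$, where $\chi\ge0$ is smooth, positive at $s$, and zero on $\{0\}\cup\spt\mu$. If we replace $\theta_j$ by $\theta_j+h$, the right-hand side of \eqref{eq:kkt} with test function $\bar\zeta$ is nonnegative for small $h$ and vanishes at $h=0$. So the derivative of the left-hand side vanishes at $h=0$. Since $\bar\zeta=0$ on $\spt\mu$, this says that \eqref{eq:zj} holds for $\zeta=\bar\zeta$ too.

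By Lemma \ref{lem:lin}(i) there is $\zeta'\in\T_0$ with $\Q(\bar\zeta-\zeta',\cdot)=0$ on $\T_0$. Then $\int D_xW_j\cdot(\bar\zeta-\zeta')\,dt=-\Q(z_j,\bar\zeta-\zeta')=0$ for all $j$. Taking the $W_j$ that are linear in $x$, we get $\bar\zeta=\zeta'\in\T_0$. This contradicts $N(\gamma(s))\cdot\bar\zeta(s)>0$.

Thus, almost surely, every weak flight is a flight with both endpoints in $\spt\mu$.

\emph{Step 2 (enough parameters).} Suppose that $\gamma=\gamma_{\theta^0}$ has a resonant flight $(a,b)$ with $a,b\in\spt\mu$. Let $I=[s_0,s_1]\subset(a,b)$ have rational endpoints. Let $F_\theta$ be the map from time $s_0$ to time $s_1$ of the unconstrained Euler--Lagrange flow, in the variables $Y=(x,p)$. It is smooth near $Y_0=(\gamma,p)(s_0)$. Put
\[
G(\theta,Y,u,u')=\omega\big(D_YF_\theta(Y)u,\,u'\big).
\]
Let $u_0\in\R^{2d}$ be the value of the Jacobi field $Z_a$, with its momentum, at $s_0$, and let $u_0'$ be that of $Z_b$ at $s_1$. Then $G(\theta^0,Y_0,u_0,u_0')=\omega(Z_a,Z_b)$.

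Consider the derivative of $(F,G)\in\R^{2d+1}$ at this point with respect to a potential $V$ that is a polynomial of degree at most two in $x$, with coefficients in $C_c(s_0,s_1)$. We claim that this linear map is onto.

If $V=\phi(t)\cdot x$, the Wronskian at $s_1$ of the variation of $F$ with a Jacobi field $Z$ is $\int_I\phi\cdot Z\,dt$. This vanishes for all $\phi$ only if $Z=0$, so the variations of $F$ fill $\R^{2d}$. Next let $V=\frac12\phi(t)S(x-\gamma(t))\cdot(x-\gamma(t))$, with $\phi$ scalar and $S$ symmetric. The variation of $F$ is then zero, and that of $G$ is $\int_I\phi\,SZ_a\cdot Z_b\,dt$. Nonzero Jacobi fields have isolated zeros, so there is a time in $(s_0,s_1)$ at which $Z_a$ and $Z_b$ are both nonzero. Taking $S=Z_a\otimes Z_b+Z_b\otimes Z_a$ at that time, and $\phi\ge0$ concentrated near it, makes the integral positive. This proves the claim.

By density, there is a set $\mathsf J$ of $2d+1$ indices, with $W_j$ supported in $I$ for $j\in\mathsf J$, such that the derivative of $(F,G)$ with respect to $(\theta_j)_{j\in\mathsf J}$ is invertible.

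\emph{Step 3 (resonance is locally negligible).} From now on only the coordinates in $\mathsf J$ vary, and they stay near $\theta^0$. The path $\gamma_\theta$ has no contact in $I$. By \eqref{eq:EL}, its states $Y(\theta)$ at $s_0$ and $Y'(\theta)$ at $s_1$ are Lipschitz in $\theta$, and $F_\theta(Y(\theta))=Y'(\theta)$.

Since $a,b\in\spt\mu$ and the multipliers converge weakly, $I$ lies in a flight of $\gamma_\theta$ whose endpoints tend to $a$ and $b$ as $\theta\to\theta^0$. The corresponding vectors $u(\theta),u'(\theta)$ therefore tend to $u_0,u_0'$. This flight is resonant if and only if $G(\theta,Y(\theta),u(\theta),u'(\theta))=0$. We know no further regularity of $u$ and $u'$, but we can move along curves on which they are constant.

Write $\theta=(\xi,q)\in\R^{2d}\times\R$ with $\partial_\xi F$ invertible. By the implicit function theorem, the equation $F_\theta(Y)=Y'$ describes a curve $\xi=\Lambda(Y,Y',q)$. By Step 2, $G(\cdot,Y,u,u')$ is strictly monotone along this curve near $\theta^0$, for all $(Y,Y',u,u')$ near their values at $\theta^0$.

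Suppose that $\theta'$ lies on the curve determined by $(Y(\theta),Y'(\theta))$. Replace the part of $\gamma_\theta$ on $I$ by the unconstrained extremal for $\theta'$ that joins $Y(\theta)$ to $Y'(\theta)$. The resulting path is admissible and satisfies \eqref{eq:EL} for $\theta'$ with the same multiplier. By convexity it is $\gamma_{\theta'}$. Thus $Y,Y',u,u'$ take the same values at $\theta$ and $\theta'$.

It follows that the Lipschitz map
\[
H(\xi,q)=\big(\Lambda(Y(\xi,q^0),Y'(\xi,q^0),q),\,q\big)
\]
covers a neighborhood of $\theta^0=(\xi^0,q^0)$: a point $\theta$ with last coordinate $q$ is $H(\xi,q)$ for $\xi=\Lambda(Y(\theta),Y'(\theta),q^0)$. It also follows that, for each $\xi$, there is at most one $q$ for which the flight containing $I$ is resonant at $H(\xi,q)$. These pairs $(\xi,q)$ form a null set, and so does their image under $H$.

\emph{Step 4 (conclusion).} For fixed $I$ and $\mathsf J$, consider the set of all $\theta^0$ that have the properties in Step 2. By Step 3, each of its slices in the coordinates $\mathsf J$ is locally null, hence null. So the set has probability zero. There are only countably many pairs $(I,\mathsf J)$, and together with Step 1 this completes the proof.
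\end{proof}

\begin{thm}[Generic structure]\label{thm:generic}
Assume (L-i), (L-ii), (T) and (G-i)--(G-iii), and fix $m_0\ll\Lm^d$. There is a dense $G_\delta$ set of $W\in\mathcal U$ for which the unique equilibrium of the game with costs $(l+W,l_T)$ satisfies
\[
m_t=\varphi_t\,\Lm^d+\psi_t\,\Hm^{d-1}|_{\Sigma_t}\qquad\text{for every }t\in[0,T],
\]
with $\Sigma_t$ countably $(d-1)$-rectifiable.
\end{thm}

\begin{proof}
Let $\mathcal R(W)$ be the $m_0$-measure of the set of $x$ for which $\Phi^W(x)$ has a resonant weak flight. All minimizers are stable, so by Theorem \ref{thm:structure} it suffices to show that $\{\mathcal R=0\}$ is a dense $G_\delta$.

\emph{Step 1 ($\mathcal R$ is upper semicontinuous).} Let $W_n\to W$. By Lemma \ref{lem:wp}, after passing to a subsequence, $\Phi^{W_n}(x)\to\Phi^W(x)$ in $H^1$ for $m_0$-a.e.\ $x$, the flows converge for a.e.\ $t$, and the final distributions converge.

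Fix such an $x$, and suppose that $\Phi^{W_n}(x)$ has a resonant weak flight $(a_n,b_n)$ for infinitely many $n$. Let $(a,b)$ be a limit of these intervals. Then $a$ and $b$ are contact times of $\Phi^W(x)$, and $b-a\ge\tau_0$ by Lemma \ref{lem:short}. The multipliers converge weakly, so $\mu((a,b))=0$. The coefficients of \eqref{eq:jacobi} converge boundedly and in measure, so $Z_{b_n}\to Z_b$ uniformly. Thus $(a,b)$ is a resonant weak flight. Fatou's lemma gives $\limsup\mathcal R(W_n)\le\mathcal R(W)$. Hence $\{\mathcal R=0\}=\bigcap_k\{\mathcal R<1/k\}$ is a $G_\delta$.

\emph{Step 2 (density).} Let $W\in\mathcal U$, let $\nu_t$ be the flow of its equilibrium, and let $f,g,V_n$ be as in Proposition \ref{prop:frozen}. Let $\Phi_n(x)$ be the minimizer for $(f+V_n,g)$, and let $\nu^n_t$ be the flow of $(\Phi_n)_\#m_0$. By uniform convexity and Lemma \ref{lem:kkt}, $\Phi_n(x)\to\Phi^W(x)$ in $C^1$, with speeds bounded by a constant $C_0$. So $\nu^n_t\to\nu_t$ uniformly in $t$.

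Let $\chi\in C_c^\infty(X\times\R^d)$ equal $1$ near $\Ob\times\{|v|\le C_0\}$, let $\phi_n=g-l_T(\cdot,\nu^n_T)$, and put
\[
W_n'=W+\chi\Big[V_n+l(t,x,v,\nu_t)-l(t,x,v,\nu^n_t)+\frac{\phi_n(x)+tD\phi_n(x)\cdot v}T\Big].
\]
By (G-ii), $W_n'\to W$ in $\mathcal U$. Where $\chi=1$, the running cost $l(\cdot,\nu^n_t)+W_n'$ equals $f+V_n$ plus the total derivative of $t\phi_n(\gamma(t))/T$. This derivative integrates to $\phi_n(\gamma(T))$, which turns the terminal cost $l_T(\cdot,\nu^n_T)$ into $g$.

So $\Phi_n(x)$ satisfies \eqref{eq:kkt} for the costs $(l+W_n',l_T)$ and the flow $\nu^n$, with the same multiplier. By convexity it is the minimizer, and therefore $\Phi_n=\Phi^{W_n'}$. A total derivative changes neither the first components of the Jacobi fields nor their momenta at their zeros, so it leaves the functions $Z_b$ unchanged. Hence $\mathcal R(W_n')=0$.
\end{proof}

\begin{remark}
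When $\Omega$ is convex, the game of Theorem \ref{thm:cascade} satisfies (G-i)--(G-iii), so the exceptional set in Theorem \ref{thm:generic} can be nonempty. The potentials of Proposition \ref{prop:frozen} are smooth in time. The perturbations in $\mathcal U$ are only continuous in time, because they have to compensate for the change in $\nu_t$. We do not know whether the theorem holds in the topology of functions that are smooth in all the variables.
\end{remark}

\end{document}
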